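# Locality in place of sparsity: Invertible generative models from $O(\sqrt n)$ fixed, noisy measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model of objects often has to be trained on data from a single imaging system whose forward model has a null space. Guarantees for generative models in this setting assume sparsity, low dimension or symmetry. This work shows that for flow-based models, the architecture alone can be enough. If an invertible network on $n$ pixels and its inverse both have receptive radius $r$, then $22r\sqrt n$ fixed linear measurements determine the entire generated distribution, apart from the null-space component of the mean image. The order $r\sqrt n$ is optimal. The distribution has a positive density on $\mathbb R^n$, so no individual object can be recovered. Wavelet flows, which allow dependence at all distances, are determined by $O(n^{2/3})$ measurements. For a fixed analytic coupling architecture, the AmbientFlow objective learns the centered distribution to Kullback–Leibler error $\epsilon$ from $\mathrm{poly}(n/\epsilon)$ noisy scans of $O(\sqrt n)$ measurements each. Without invertibility, exact identification fails for every forward model with a null space.

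## 1 Introduction

Generative priors are useful in computed imaging, but the fully sampled data needed to train them are expensive. AmbientGAN (Bora et al., 2018) and AmbientFlow (Kelkar et al., 2023) instead fit a model of the objects by matching the distribution of their measurements. Both depend on the same question: when does the measurement distribution determine the object distribution?

Three kinds of answer are available for generative models. The forward model can be drawn at random for each object (Bora et al., 2018; Daras et al., 2023). A low-dimensional set of objects can be identified using several forward models or a symmetry (Tachella et al., 2023; Tachella & Davies, 2026). For one fixed forward model, Kelkar et al. assume compressible objects and the restricted isometry property. The last two answers require that each object be essentially determined by its noiseless measurements once the set of objects is known. A typical flow is far from this situation, since it spreads its mass over all $n$ dimensions.

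This work gives a different answer, based on a property of convolutional flows: both the network and its inverse are local. There are four contributions.

1. Local flows are identifiable from $O(r\sqrt n)$ fixed measurements, up to an unavoidable translation, and no forward model does better. They may be non-Gaussian and non-stationary, and need not belong to a parametric family.
2. The result extends to wavelet flows with an arbitrary density at the coarse scale.
3. It fails for local generators that are not invertible, and for multiscale flows whose downsampling is freely learned.
4. The AmbientFlow objective, without a sparsity penalty, has polynomial sample complexity. The only condition on the forward model is that it stably determine banded covariance matrices.

Section 2 reviews flows and earlier identifiability results. Section 3 states the main theorems, Section 4 applies them to imaging systems, and Section 5 discusses their scope. All proofs are in Appendix A.

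## 2 Background

**Invertible generative models.** Let $\Lambda=\{0,\dots,N-1\}^2$ be a grid of $n=N^2$ pixels, with $N\ge2$. A flow generates $f=G(z)$ from $z\sim\mathcal N(0,I_n)$ using a bijection $G$. A standard component is the affine coupling layer (Dinh et al., 2017; Kingma & Dhariwal, 2018). Layer $l$ has an active set $A_l\subset\Lambda$, leaves the other pixels unchanged, and updates

$$\xi_x\mapsto \xi_x\,e^{s(\theta_{l,x},\,y_x)}+t(\theta_{l,x},\,y_x),\qquad x\in A_l. \tag{1}$$

Here $y_x$ is the square patch of radius $\rho\ge1$ around $x$, with active and missing pixels set to zero. The inverse layer reads the same patch. A composition $G_\theta$ of $L$ layers and its inverse therefore both have receptive radius $L\rho$.

**Learning from incomplete measurements.** The data are $D$ independent copies $g^{(i)}$ of

$$g=Hf+\mathbf n,\qquad f\sim q_f,\quad H\in\mathbb R^{m\times n}.$$

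Write $q_g$ for the distribution of $g$, $p_\theta$ for that of $G_\theta(z)$, and $\psi_\theta$ for that of $HG_\theta(z)+\mathbf n$. AmbientFlow maximizes a variational lower bound $\mathcal L_M(\theta,\phi)$ on the average of $\log\psi_\theta(g^{(i)})$. The bound is tight when its posterior network $h_\phi$ is exact.

**Distributions of linear mixtures.** Kotlarski (1967) showed that if $X,U,V$ are independent, then $(X+U,X+V)$ determines their distributions up to shifts, under a mild condition. Székely & Rao (2000) and Chen et al. (2007) treat more general mixtures of independent coordinates. Vandermeulen (2026) identifies finite mixtures of product measures from projections.

For dependent coordinates, covariance sketching recovers structured covariance matrices from about $\sqrt n$ measurements (Dasarathy et al., 2013; Romero et al., 2016). Wang & Tian (2020) recover third-order statistics of stationary signals. These are the closest precedents, and the $\sqrt n$ scale originates there. They do not determine the joint distribution of a dependent, non-Gaussian image.

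Three standard facts about the order-$d$ cumulant tensor $K_d$ will be used:

- It is additive over independent summands, and $K_d(Hf)=H^{\otimes d}K_d(f)$.
- An entry vanishes if its variables split into two independent nonempty groups.
- A centered sub-Gaussian distribution is determined by its cumulants of orders $d\ge2$.

## 3 Approach

**Notation.** Distances $|x-y|$ on $\mathbb Z^2$ use the maximum norm, and $B(x,r)=\{y\in\Lambda:|x-y|\le r\}$. The restriction of $f$ to $B$ is $f_B$. For a distribution $p$, its translate with mean zero is $\bar p$. The mean of $p_\theta$ is $\mu_\theta$. The noise is independent of $f$ and has a known characteristic function without zeros. Dividing characteristic functions then shows that $q_g$ determines the distribution of $Hf$.

**Definition 3.1 (Local flow).** For an integer $r\ge1$, a homeomorphism $G$ of $\mathbb R^\Lambda$ is an *$r$-local flow* if:

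1. $G(z)_x$ depends only on $z_{B(x,r)}$, and $G^{-1}(f)_x$ depends only on $f_{B(x,r)}$;
2. $\|G(z)\|\le C(1+\|z\|)$ for some $C$;
3. $G(z)$ has an almost everywhere positive density when $z$ is standard Gaussian.

The same term is used for the distribution of $G(z)$, and when each site carries a vector.

Adding a fixed vector of $\ker H$ to every object changes no measurement. Accordingly, $H$ is said to *identify* a class of distributions if any two members with the same measurement distribution differ by a translation in $\ker H$. This ambiguity concerns only the mean image. It disappears if the mean is known, or lies in a known set on which $H$ is injective.

Invertibility enters through the following lemma.

**Lemma 3.1.** *Two $r$-local flows with the same marginal distribution on every window $B(x,4r)$ have the same distribution.*

For nonzero $v\in\mathbb Z^2$, let $S_vf$ list the sums of $f$ over the nonempty classes $(x+\mathbb Zv)\cap\Lambda$. Call $(v_1,v_2)$ *$w$-separated* if $|av_1+bv_2|\ge w$ for all integer pairs $(a,b)\ne(0,0)$. Let $H_w$ be the stack of $S_{(w,0)}$ and $S_{(0,w)}$. It has at most $2wN$ rows.

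**Theorem 3.1.** *Let $1\le r\le N/2$.*

1. *If $(v_1,v_2)$ is $(10r+1)$-separated, then the stack of $S_{v_1}$ and $S_{v_2}$ identifies the $r$-local flows. In particular, $H_{10r+1}$ does so with $m\le22r\sqrt n$.*
2. *Every $H$ that identifies the $r$-local flows has $m\ge r\sqrt n/3$.*
3. *There is an absolute constant $C$ such that, if $m\ge C(rn)^{2/3}$, then Lebesgue-almost every $H\in\mathbb R^{m\times n}$ identifies the $r$-local flows.*

Intuitively, $H_w$ folds the image onto itself in two directions. Each window is superimposed on distant windows, and the two folds use different ones. Locality of $G$ makes these windows independent, so Kotlarski's argument isolates the shared window. Locality of $G^{-1}$ then assembles the windows into a unique joint distribution.

In a local flow, distant pixels are independent. Multiscale models remove this restriction. Let $\ell\ge2$ divide $N$, and partition $\Lambda$ into $\ell\times\ell$ cells. Let $c=Pf$ be the cell averages. Let $e$ hold the remaining $\ell^2-1$ orthogonal coordinates of each cell.

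**Definition 3.2 (Pyramid flow).** An *$(\ell,r)$-pyramid flow* draws $c$ from any almost everywhere positive density and sets $e=F(z;c)$, where $z$ is an independent standard Gaussian vector. The map $F$ is continuous. Each $F(\cdot\,;c)$ is an $r$-local flow on the grid of cells, with growth constant locally bounded in $c$. The value of $F$ at a cell depends on $c$ only through the cells within distance $r$.

**Theorem 3.2.** *The stack of $P$ and $H_{(10r+1)\ell}$ identifies the $(\ell,r)$-pyramid flows. It has $m\le n/\ell^2+22r\ell\sqrt n$ rows.*

For example, a Haar wavelet flow (Yu et al., 2020) generates the details at each level conditionally on the averages at that level. Suppose each level uses a coupling network with bounded log-scale, linear growth and receptive radius $\rho$ on its own grid. The dependence radius obeys $r_{j+1}\le\lceil r_j/2\rceil+\rho$ from one level to the next, so it never exceeds $2\rho$. The model is therefore an $(\ell,2\rho)$-pyramid flow for every dyadic $\ell$. Choosing $\ell\asymp(N/\rho)^{1/3}$ gives $m=O((\rho n)^{2/3})$, although the receptive field of the whole network covers the image.

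Neither invertibility nor the fixed choice of pyramid can simply be dropped.

**Theorem 3.3.** *Suppose $\ker H\ne\{0\}$. Each of the following classes contains a centered distribution, different from $\mathcal N(0,I_n)$, with the same measurement distribution as $\mathcal N(0,I_n)$.*

1. *Positive sub-Gaussian densities produced by continuous generators with two latent channels and receptive radius $1$.*
2. *For $N$ a power of two, linear multiscale flows in which each $2\times2$ Haar transform may be replaced by a position-dependent orthogonal matrix.*

The last result concerns finite datasets and general forward models. The following quantity takes the place of the restricted isometry constant.

**Definition 3.3 (Banded covariance constant).** Let $\kappa_R(H)$ be the minimum of $\|HMH^\top\|_F/\|M\|_F$ over nonzero symmetric matrices with $M_{xy}=0$ whenever $|x-y|>R$.

Thus $\kappa_R(H)>0$ exactly when $H$ identifies the Gaussian distributions with correlation range $R$.

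An *architecture* consists of $L$, $\rho$, the functions $s,t$ in Eq. (1), and a closed cube $\Theta_0$ containing each $\theta_{l,x}$. The weights may differ at every pixel. Two classes are considered.

- The architecture is *regular* if $s$ is bounded, $|t|\le C(1+\|y\|)$, and $s,t$ are jointly Lipschitz with constant $C(1+b)$ on $\Theta_0\times\{\|y\|\le b\}$ for every $b$. This includes ReLU networks with a bounded log-scale.
- It is *analytic* if $s,t$ are real-analytic functions of $(\theta,\tanh y)$ near the closed cube containing these arguments. This includes tanh, sigmoid, softplus and GELU networks whose inputs first pass through $\tanh$. Analytic architectures are regular.

Consider any estimate $\hat\theta$ satisfying

$$\frac1D\sum_{i=1}^D\log\psi_{\hat\theta}(g^{(i)})\ \ge\ \frac1D\sum_{i=1}^D\log q_g(g^{(i)})-\eta. \tag{2}$$

Suppose the two AmbientFlow networks can represent the true prior and posterior, as Kelkar et al. also assume. Then every pair within $\eta$ of the maximum of $\mathcal L_M$ satisfies Eq. (2).

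**Theorem 3.4.** *Fix a regular architecture and $\sigma>0$. There is a constant $C$, depending only on these, with the following property. Let $N$, the active sets and $\epsilon\in(0,1/2)$ be arbitrary, and suppose that:*

- *$q_f=p_{\theta^*}$ for some $\theta^*$, and $\mathbf n\sim\mathcal N(0,\sigma^2I_m)$;*
- *$m\le2n$, $\|H\|_2\le1$ and $\kappa:=\kappa_R(H)>0$;*
- *Eq. (2) holds with $D\ge D_0$ and $0\le\eta\le1/D_0$.*

*Then each conclusion below holds with probability at least $1-e^{-n}$.*

1. *If the architecture is analytic, $R\ge C$ and $D_0=(n/(\kappa\epsilon))^C$, then*
$$D_{\rm KL}(\bar q_f\,\|\,\bar p_{\hat\theta})\le\epsilon.$$
2. *If $R\ge C\epsilon^{-3}$ and $D_0=(n/(\kappa\epsilon))^{C\epsilon^{-3}}$, then*
$$D_{\rm KL}(\bar q_f\,\|\,\bar p_{\hat\theta})\le\epsilon n.$$

*In both cases, $\|H(\mu_{\hat\theta}-\mu_{\theta^*})\|\le\epsilon$ on the same event. In the first case, $H$ also identifies the class $\{p_\theta\}$ exactly.*

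The required bandwidth $R$ does not depend on the image size. A condition on second moments, checkable by linear algebra, is therefore enough to learn a nonlinear flow.

## 4 Case studies

**Imaging models.** The condition of Theorem 3.4 holds for several familiar systems. Complex measurements are split into real and imaginary parts.

**Theorem 4.1.** *Let $2R+1\le N$.*

1. *If $(v_1,v_2)$ is $(2R+1)$-separated, then the stack of $S_{v_1}$ and $S_{v_2}$, divided by $\sqrt{2N}$, has norm at most $1$ and $\kappa_R\ge1/(2N)$.*
2. *Almost every $H$ with $m\ge2(2R+1)\sqrt n$ has $\kappa_R(H)>0$.*
3. *Retain each row of the unitary Fourier transform independently with probability at least $\beta\ge10(2R+1)\sqrt{(\log n)/n}$. Then $\kappa_R\ge\beta/6$ with probability at least $1-1/n$.*
4. *Retain each horizontal line of frequencies independently with probability at least $\beta\ge10\sqrt{(2R+1)(\log N)/N}$. Then $\kappa_R\ge\beta/6$ with probability at least $1-1/N$.*

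Part 1 and Theorem 3.4 give the polynomial guarantee with $O(\sqrt n)$ measurements stated in the abstract.

*1) Stylized MRI.* Parts 3 and 4 cover variable-density masks that are drawn once and used for every scan. If $w$ divides $N$, then $H_wf$ is equivalent to $w$ equispaced horizontal lines and $w$ equispaced vertical lines of the Fourier transform. For $w\ge10r+1$, these $2w$ lines identify every $r$-local flow, whatever the resolution.

*2) Discrete tomography.* The directions $(w,-1)$ and $(1,w)$ are $w$-separated, since $\|a(w,-1)+b(1,w)\|_2^2=(a^2+b^2)(w^2+1)$ and the cases $ab=0$ are immediate. Each gives at most $(w+1)N$ line sums. Two lattice projections with $w=10r+1$ therefore identify every $r$-local flow.

**Image reconstruction.** Suppose the mean image is available, and translate $p_{\hat\theta}$ to have that mean. Call the result $\hat p$. In case 1 of Theorem 3.4, the chain rule for KL divergence gives

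$$\mathbb E_{g'}\,D_{\rm KL}\big(q_f(\cdot\mid g')\,\|\,\hat p(\cdot\mid g')\big)\le\epsilon$$

for measurements $g'$ from any known forward and noise model. This includes systems that observe the null space of $H$.

## 5 Discussion and conclusion

Recovering a distribution can take far fewer measurements per object than recovering the objects. For local flows of fixed radius, the two numbers are $\Theta(\sqrt n)$ and $n$. Sparsity, if it is used at all, is needed only for the mean image.

The results also separate flows from general convolutional generators. The folding argument recovers window marginals for both, but a local inverse makes those marginals determine the joint distribution. Lemma 3.1 is a classical counterpart of the fact that shallow quantum circuit states are determined by local marginals (Yu & Wei, 2023). Its proof combines a swap construction from that literature (Arrighi et al., 2011; Huang et al., 2024) with the uniqueness argument of Brook (1964).

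Several limitations remain:

- The true distribution is assumed to belong to the model class, and optimization is not analyzed.
- The constants in Theorem 3.4(1) are not effective, and no numerical performance is claimed.
- Theorem 3.2 has no finite-sample rate.
- For unrestricted local flows and generic $H$, the threshold between $r\sqrt n$ and $(rn)^{2/3}$ is open.
- The logarithmic-depth Glow networks used by Kelkar et al. are not covered. Theorem 3.3(2) shows that a multiscale guarantee must restrict the downsampling.

The last point suggests a design rule for training on incomplete data: use a fixed pyramid, and measure its coarse level.

## Appendix A. Theoretical analysis for Sections 3 and 4

Under an $r$-local flow, sets of pixels at pairwise distances greater than $2r$ are jointly independent, because they use disjoint latent variables. Linear growth makes the distribution sub-Gaussian. Translates of local flows are local flows.

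### A.1 Proof of Lemma 3.1

Let $p$ be the density of an $r$-local flow $G$, possibly with vector-valued sites. Fix $x$ and adjoin an independent site $\tau$ with standard Gaussian density $\gamma$. Let $\pi(f,\tau)=(f^{x\leftarrow\tau},f_x)$ swap $f_x$ with $\tau$. This is an involution that preserves Lebesgue measure. The image of $p\otimes\gamma$ under $\pi$ has density

$$\frac{p(f^{x\leftarrow\tau})\,\gamma(f_x)}{p(f)\,\gamma(\tau)} \tag{3}$$

relative to $p\otimes\gamma$.

In latent coordinates, the swap is $T=(G^{-1}\times\mathrm{id})\circ\pi\circ(G\times\mathrm{id})$. It changes only $\tau$ and $z_{B(x,r)}$. Their new values depend only on $\tau$ and $f_{B(x,2r)}$, hence only on $\tau$ and $z_{B(x,3r)}$. So $T$ is the product of a map of $(z_{B(x,3r)},\tau)$ with the identity on the other coordinates.

The latent measure is a product measure. The relative density of its image under $T$ therefore depends only on $(z_{B(x,3r)},\tau)$, which is a function of $(f_{B(x,4r)},\tau)$. Relative densities are preserved by the bijection $G\times\mathrm{id}$. Thus Eq. (3) is almost everywhere a function of $(f_{B(x,4r)},\tau)$.

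Multiply Eq. (3) by $\gamma(\tau)/\gamma(f_x)$ and integrate over $\tau$. The result is $1/p(f_x\mid f_{\Lambda\setminus x})$. This conditional density therefore depends only on $f_{B(x,4r)}$, and is determined by the marginal on that window.

If $p'$ is another $r$-local flow with the same window marginals, then

$$p(f)/p'(f)=p(f_{\Lambda\setminus x})/p'(f_{\Lambda\setminus x})$$

almost everywhere, for every $x$. A function that is almost everywhere independent of each coordinate is almost everywhere constant. Both densities integrate to one, so $p=p'$. ∎

### A.2 Proof of Theorem 3.1

The first step lifts the condition on covariances to higher cumulants.

**Lemma A.1.** *Let $T$ be the difference of the order-$d$ cumulant tensors of two $r$-local flows, with $d\ge2$. If $R\ge2rd$ and $\|H\|_2\le1$, then*

$$\|H^{\otimes d}T\|_F\ge\kappa_R(H)^{\lceil d/2\rceil}\,\|T\|_F.$$

*Proof.* An entry of $T$ vanishes unless its indices are connected by steps of length at most $2r$. All indices of a nonzero entry are therefore within distance $R$ of each other.

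Let $T_j$ be obtained by applying $H$ to the first $j$ indices. Every slice of $T_j$ in indices $j+1,j+2$ is symmetric and $R$-banded. Summing over slices gives $\|T_{j+2}\|_F\ge\kappa_R\|T_j\|_F$. Also $\|T_1\|_F\ge\|T_2\|_F\ge\kappa_R\|T\|_F$. Iterate from $j=0$ or $j=1$ according to the parity of $d$. ∎

**Part 1.** Fix $B=B(x,4r)$ and extend $f$ by zero outside $\Lambda$. The noiseless measurements contain

$$Y_i=\Big(\sum_{a\in\mathbb Z}f_{y+av_i}\Big)_{y\in B},\qquad i=1,2.$$

Write $Y_1=X+U$ and $Y_2=X+V$, where $X=f_B$. Distinct translates $B+av_1+bv_2$ are at distance at least $10r+1-8r>2r$. Hence $X,U,V$ are independent. If $\Gamma$ denotes a log-moment-generating function, then

$$\Gamma_{(Y_1,Y_2)}(\nu,\nu')=\Gamma_X(\nu+\nu')+\Gamma_U(\nu)+\Gamma_V(\nu').$$

Following Kotlarski, differentiate in $\nu'$ to obtain

$$\nabla_{\nu'}\Gamma_{(Y_1,Y_2)}(\nu,0)-\nabla_{\nu'}\Gamma_{(Y_1,Y_2)}(0,0)=\nabla\Gamma_X(\nu)-\mathbb EX. \tag{4}$$

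This determines the distribution of $X-\mathbb EX$. By Lemma 3.1, two flows with the same measurement distribution agree after centering. Their means have the same image under $H$, so they differ by a vector in $\ker H$.

**Part 2.** Let $W$ be any matrix with $W_{xy}=0$ unless $x$ lies in an odd row, $y$ lies in an even row and $|x-y|\le r$. Then $W^2=0$, so $I+W$ is an $r$-local flow with inverse $I-W$. Its mean is zero, and its covariance $\Sigma_W=(I+W)(I+W)^\top$ has $W$ as its odd–even block.

At least $n/3$ pixels lie in odd rows. Each has at least $r/2$ even rows and $r$ columns within distance $r$. So $W$ has at least $nr^2/6$ free entries.

If $H$ identifies these flows, then $W\mapsto H\Sigma_WH^\top$ is a continuous injection. Invariance of domain gives $nr^2/6\le m(m+1)/2\le m^2$, so $m\ge r\sqrt n/3$.

**Part 3.** Low-order cumulants are recovered by Lemma A.1. For high orders, some measurements are used to cancel a grid of pixels, leaving independent blocks.

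If $m\ge n$, almost every $H$ is injective. Since $(rn)^{2/3}=n(r/N)^{2/3}$, a large choice of $C$ allows us to assume that $N/r$ exceeds any fixed constant. Put

$$k=\lceil(N/r)^{1/3}\rceil,\qquad \ell=\lceil N/k\rceil.$$

We may then assume that $\ell\ge10r+1$, $8rk+1\le N$, and

$$m\ge\max\{2(8rk+1)N,\ 4rkN+3\ell^2\},$$

because both terms are $O((rn)^{2/3})$.

*Orders $2\le d\le2k$.* Theorem 4.1(2), proved independently below, gives $\kappa_{4rk}(H)>0$ for almost every $H$. After rescaling $H$, Lemma A.1 shows that these cumulants are determined.

*Orders $d>2k$.* Fix $x$. Let $S$ consist of the pixels $y$ for which $(y_i-x_i+4r)\bmod\ell\ge\ell-2r$ for $i=1$ or $2$. Then $|S|\le4rkN$. The complement consists of blocks $B_{ij}$, $0\le i,j\le k$, some possibly empty. Each has at most $\ell^2$ pixels, their mutual distances exceed $2r$, and one contains $B(x,4r)$. Thus $K_d(f_{\Lambda\setminus S})$ is block diagonal.

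For almost every $H$, the submatrix on the first $|S|$ rows and the columns $S$ is invertible. Eliminating $f_S$ from $Hf$ gives $H'f_{\Lambda\setminus S}$, where the Schur complement $H'$ has at least $3\ell^2$ rows. With the other blocks of $H$ fixed, $H'$ is a translate of the remaining block. By Fubini's theorem, it suffices to show that $H'^{\otimes d}$ is injective on block-diagonal tensors for almost every $H'$.

Injectivity means that some minor, a polynomial in $H'$, is nonzero. So one example suffices. Embed the coordinates of each block in $\mathbb R^{\ell^2}$ and take

$$H'f=\sum_{i,j}(1,i,j)\otimes f_{B_{ij}},$$

padded with zero rows. After reordering factors, $H'^{\otimes d}$ sends the blocks $(T_{ij})$ to $\sum_{i,j}(1,i,j)^{\otimes d}\otimes T_{ij}$. Linear functionals of $(1,i,j)^{\otimes d}$ give every polynomial in $(i,j)$ of degree at most $d$. These include the Lagrange polynomials of $\{0,\dots,k\}^2$, which have degree $2k$. Each $T_{ij}$ can therefore be recovered.

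There are countably many pairs $(x,d)$. Outside one null set of matrices, all cumulants of order at least two on all windows are determined. Lemma 3.1 finishes the proof as in part 1. ∎

### A.3 Proof of Theorem 3.2

Conditioning on the coarse image reduces the problem to Theorem 3.1. The additional step is to show that the translation does not depend on the coarse image.

Let $w=(10r+1)\ell$, and let $H$ be the stated stack. Take two pyramid flows with the same distribution of $Hf$. They have the same distribution of $c$ and, for Lebesgue-almost every $c$, the same conditional distribution of $H_wf$.

Fix such a $c$. Groups of cells at distances greater than $2r$ are conditionally independent. A translation by $w$ pixels is a translation by $10r+1$ cells. Eq. (4) therefore determines the centered conditional marginal on every window of radius $4r$ cells. Lemma 3.1, applied to the details, shows that the two conditional distributions differ by a translation $\delta(c)$.

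Define $\delta(c)$ for every $c$ as the difference of the conditional means given by the two generators. It is continuous by dominated convergence. Since $H\delta(c)=0$ almost everywhere, this holds everywhere.

If $c$ and $c'$ differ in one cell, then $\delta(c)-\delta(c')$ is supported in a square of side $(2r+1)\ell\le w$. Each class $x+\mathbb Z(w,0)$ meets this square at most once, so $S_{(w,0)}$ is injective on such vectors. Hence $\delta(c)=\delta(c')$. Changing one cell at a time shows that $\delta$ is a constant vector in $\ker H$. Since $P\delta=0$, the two joint distributions differ by this translation. ∎

### A.4 Proof of Theorem 3.3

Fix a unit vector $v\in\ker H$.

**Part 1.** Number the pixels $1,\dots,n$ along a path of adjacent pixels. Let $\gamma$ be the standard normal density and $\chi(a)=ae^{-a^2}$. Both $\chi$ and $\chi'$ integrate to zero and are bounded in absolute value by a multiple of $\gamma$. For $1\le i,j\le n$, put $\chi_{ij}=\chi$ if $i\ne j$, and $\chi_{jj}=v_j\chi'$.

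Use the first latent channel to produce independent uniform variables $u_1,\dots,u_{n-1}$ on $[0,1]$. Let $e_j(u)=\sqrt2\cos(2\pi ju)$. Given $u$, draw the $f_i$ independently with densities

$$\gamma+\delta\sum_{j=1}^n e_j(u_{i-1})\,e_j(u_i)\,\chi_{ij},$$

omitting the factors involving $u_0$ or $u_n$. For small $\delta>0$, these densities lie between $\gamma/2$ and $3\gamma/2$. A quantile transform of the second channel gives a continuous generator of radius $1$.

Expand the product of the conditional densities and average over $u$. The functions $1,e_1,\dots,e_n$ are orthonormal, so only terms that make the same choice in every factor survive. The density of $f$ is

$$\prod_i\gamma(f_i)+\delta^n\,\partial_v\prod_i\chi(f_i).$$

The second term is not identically zero, because a nonzero function vanishing at infinity cannot be constant along $v$. Its integral along every line parallel to $v$ is zero, so it does not affect $Hf$. It also leaves every single-pixel marginal unchanged, so $f$ is centered.

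**Part 2.** At each level, a group of four coefficients is transformed orthogonally, and the first output passes to the next level. Give pixel $x$ the weight $v_x$. In each group, choose the first row proportional to the four weights, or arbitrarily if they all vanish. Give the output their Euclidean norm as its weight.

By induction, weight times output equals the sum of $v_xf_x$ over the underlying square. The top coefficient is therefore $\langle v,f\rangle$. Generate this coefficient with variance $4$ and all others with variance $1$, independently. The result is $\mathcal N(0,I+3vv^\top)$, and $H(I+3vv^\top)H^\top=HH^\top$. ∎

### A.5 Proof of Theorem 3.4

The likelihood controls the measurement distribution, which controls finitely many cumulants of the object. Because the log-density is a sum of local terms, the number of cumulants needed is independent of $n$.

Put $r=L\rho$. Constants $c,C$ depend only on the architecture and $\sigma$, and may change between occurrences. Induction over the layers gives

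$$|G_\theta(z)_x|\le C(1+\|z_{B(x,r)}\|),\qquad \|G_\theta(z)-G_{\theta'}(z)\|_\infty\le C(1+\|z\|_\infty)^C\|\theta-\theta'\|_\infty. \tag{5}$$

Let $d_H(\psi,\psi')=\|\sqrt\psi-\sqrt{\psi'}\|_{L^2}$. Let $\Delta_d$ be the largest absolute difference between corresponding cumulants of $p_\theta$ and $p_{\theta'}$ of orders $2,\dots,d$.

**Lemma A.2.** *With probability at least $1-e^{-n}$, every $\hat\theta$ satisfying Eq. (2) has*

$$d_H^2(\psi_{\hat\theta},q_g)\le\eta+Cn\log(nD)/D.$$

*Proof.* This is the usual bracketing argument (Wong & Shen, 1995). Partition the parameter space, of dimension at most $Cn$, into cubes of side at most $\delta$ with centers $\theta_j$. By Eq. (5), $HG_\theta(z)$ varies over a cube by at most $b(z)=C\delta\sqrt n(1+\|z\|_\infty)^C$ in each coordinate. Writing $q_{\mathbf n}$ for the noise density, every $\psi_\theta$ in cube $j$ is bounded by

$$\psi_j^+(g)=\mathbb E_z\sup_{\|a\|_\infty\le b(z)}q_{\mathbf n}(g-HG_{\theta_j}(z)-a).$$

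Direct integration and Minkowski's inequality give

$$\int\psi_j^+=\mathbb E\Big(1+\frac{2b(z)}{\sigma\sqrt{2\pi}}\Big)^m\le(1+\delta n^C)^m.$$

Take $\delta=(nD)^{-C'}$ with $C'$ large enough that this is at most $1+D^{-2}$. The number $Q$ of cubes satisfies $\log Q\le Cn\log(nD)$.

Suppose cube $j$ contains $\theta$ with $d_H^2(\psi_\theta,q_g)\ge\lambda$. Since $\sqrt{\psi_j^+}\le\sqrt{\psi_\theta}+\sqrt{\psi_j^+-\psi_\theta}$, Cauchy–Schwarz gives $\int\sqrt{\psi_j^+q_g}\le1-\lambda/2+1/D$. By Markov's inequality,

$$\Pr\Big[\prod_i\frac{\psi_j^+(g^{(i)})}{q_g(g^{(i)})}\ge e^{-D\eta}\Big]\le e^{1+D(\eta-\lambda)/2}.$$

Take $\lambda=\eta+2(\log Q+n+1)/D$ and sum over the cubes. ∎

**Lemma A.3.** *If $d\ge2$ and $R\ge2rd$, then*

$$\Delta_d\le(nd/\kappa)^{Cd}\,d_H(\psi_\theta,\psi_{\theta'}),\qquad \|H(\mu_\theta-\mu_{\theta'})\|\le n^C d_H(\psi_\theta,\psi_{\theta'}).$$

*Proof.* By Eq. (5), each coordinate of $g$ has $L^k$ norm at most $C\sqrt{nk}$ for $k\ge2$. For a monomial $M$ of degree at most $d$, Cauchy–Schwarz and Hölder's inequality give

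$$|\mathbb E_{\psi_\theta}M-\mathbb E_{\psi_{\theta'}}M|\le\big(\|M\|_{L^2(\psi_\theta)}+\|M\|_{L^2(\psi_{\theta'})}\big)\,d_H\le(nd)^{Cd}d_H.$$

Degree one proves the second claim.

A cumulant of order $j\le d$ is a sum of at most $d^d$ products of moments of total order $j$, with coefficients bounded by $d!$. The same holds with moments and cumulants exchanged. If moments of each order $i\le d$ are bounded by $A^i$, with $A\ge1$, both conversions therefore multiply differences by at most $(Ad)^{Cd}$.

It follows that the measurement cumulant tensors differ by at most $(nd)^{Cd}d_H$ in Frobenius norm. The noise cumulants cancel in this difference. Lemma A.1 gives the first claim. ∎

The change-of-variables formula reads $\log p_\theta(f)=\sum_xU_x(\theta,f)$, where

$$U_x(\theta,f)=-\tfrac12\big(G_\theta^{-1}(f)_x\big)^2-\tfrac12\log2\pi-\sum_{l:\,x\in A_l}s(\theta_{l,x},y_{l,x}).$$

The patches $y_{l,x}$ are computed in the inverse pass, so $U_x$ depends on $f$ only through $f_{B(x,r)}$. Let $X$ and $X'$ have the marginals of $\bar p_\theta$ and $\bar p_{\theta'}$ on this window. Define

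$$V_x(\cdot)=U_x(\theta,\cdot+\mu_\theta)-U_x(\theta',\cdot+\mu_{\theta'}),\qquad J_x=\mathbb EV_x(X)-\mathbb EV_x(X').$$

Then

$$D_{\rm KL}(\bar p_\theta\|\bar p_{\theta'})+D_{\rm KL}(\bar p_{\theta'}\|\bar p_\theta)=\sum_xJ_x. \tag{6}$$

**Lemma A.4.** *For a regular architecture and $d\ge3$, $\ |J_x|\le Cd^{-1/3}+d^{Cd}\Delta_d$.*

*Proof.* The vectors $X,X'$ have bounded dimension and bounded sub-Gaussian norm. By the conversion in Lemma A.3, their moments up to order $d$ differ by at most $d^{Cd}\Delta_d$. The order-$d$ Taylor remainder of either characteristic function is at most $(C\|\nu\|/\sqrt d)^{d+1}$. For $T=c\sqrt d$ with $c$ small, it follows that

$$\sup_{\|\nu\|\le T}\big|\mathbb Ee^{i\langle\nu,X\rangle}-\mathbb Ee^{i\langle\nu,X'\rangle}\big|\le2^{-d}+d^{Cd}\Delta_d. \tag{7}$$

The function $V_x$ has at most quadratic growth, and Lipschitz constant $C(1+b)^C$ on the ball of radius $b$. Multiply it by a Lipschitz cutoff equal to one within radius $\log d$ and zero beyond $2\log d$. This changes each expectation by at most $C/d$. The resulting function has Lipschitz constant and $L^1$ norm at most $C(\log d)^C$.

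Fix a Schwartz kernel of integral one whose Fourier transform is supported in the unit ball. Convolving with this kernel at scale $1/T$ changes the function uniformly by at most $C(\log d)^C/T\le Cd^{-1/3}$. By Fourier inversion, the two expectations of the smoothed function differ by at most $d^C$ times the right side of Eq. (7). Adding the three errors proves the claim. ∎

**Lemma A.5.** *For an analytic architecture, there are $d_0\ge2$ and $C,\alpha>0$, independent of $N$, $x$ and the active sets, such that $|J_x|\le C\Delta_{d_0}^{\alpha}$.*

*Proof.* Two standard results are used.

- A decreasing sequence of complex-analytic subsets of an open set is eventually constant on each compact subset (Grauert & Remmert, 1984, Chapter 5).
- Suppose $F$ and $J$ are real-analytic near a compact cube, and $J$ vanishes at every zero of $F$ in the cube. Then $|J|\le C|F|^\alpha$ on the cube for some $C,\alpha>0$. This is Łojasiewicz's inequality (Bierstone & Milman, 1988, Theorem 6.4).

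The quantity $J_x$ and the cumulants of $X,X'$ depend only on the weights, active sets and image boundary within distance $2r$ of $x$. Up to translation, there are finitely many patterns of active sets and boundary, regardless of $N$. Fix one pattern. The relevant coordinates of $(\theta,\theta')$ then range over a fixed compact cube, and $z$ can be restricted to $B(x,2r)$.

These quantities extend holomorphically to one common neighborhood of the cube. This needs an argument because $z$ is unbounded. Call $\xi\in\mathbb C$ *$\delta$-real* if $|\operatorname{Im}\xi|\le\delta(1+|\xi|)$. For $\delta\le1/4$, this implies $|\operatorname{Im}\xi|\le2\delta(1+|\operatorname{Re}\xi|)$. Moreover,

$$|\cosh(a+ib)|^2=\sinh^2a+\cos^2b\ge ce^{2|a|}\qquad\text{when }|b|\le(1+|a|)/2.$$

Hence $\tanh$ is holomorphic near every $\delta$-real point. Integrating its derivative vertically gives $|\tanh\xi-\tanh\operatorname{Re}\xi|\le C\delta$.

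Suppose the weights are within $\delta$ of the real cube and the inputs of a layer are $\delta$-real. Then $s$ and $t$ are evaluated within $C\delta$ of their compact real domain. For small $\delta$, they are holomorphic and bounded there, with imaginary parts $O(\delta)$. Both $\xi e^s+t$ and $(\xi-t)e^{-s}$ are then $C\delta$-real, since either operation changes $1+|\xi|$ by at most a constant factor.

Choose $\delta$ small enough to iterate this through $2L$ layers. For every real $z$, the relevant coordinates of $G_\theta(z)$ are holomorphic in the weights, $C\delta$-real, and bounded by $C(1+\|z\|)$. Their means are therefore holomorphic and bounded, with imaginary parts $O(\delta)$. Adding such means preserves $C\delta$-reality. Applying the inverse layers shows that

$$U_x\big(\theta',\,G_\theta(z)-\mu_\theta+\mu_{\theta'}\big)$$

is holomorphic and bounded by $C(1+\|z\|)^2$. The same holds when $\theta,\theta'$ are exchanged or set equal. Dominated integration over $z$ shows that $J_x$ and all the cumulants are holomorphic on the same neighborhood.

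Let $Z_d$ be the set where the cumulants of $X$ and $X'$ of orders $2,\dots,d$ agree. By the first result, there is $d_0$ such that every point of $Z_{d_0}$ in the real cube lies in all $Z_d$. At such a point, $X$ and $X'$ have the same distribution, so $J_x=0$.

Apply the second result with $F$ equal to the sum of the squared cumulant differences up to order $d_0$. Since $F\le C\Delta_{d_0}^2$, this proves the bound for the fixed pattern. Take the largest $d_0$ and the smallest exponent over the finitely many patterns, using that $\Delta_{d_0}$ is bounded. ∎

*Proof of the theorem.* Put $h=d_H(\psi_{\hat\theta},q_g)$. Lemma A.2 gives $h\le CnD_0^{-1/4}$ with probability at least $1-e^{-n}$.

For an analytic architecture and $R\ge2rd_0$, Eq. (6) and Lemmas A.3 and A.5 give

$$D_{\rm KL}(\bar q_f\|\bar p_{\hat\theta})\le(n/\kappa)^Ch^\alpha.$$

This proves part 1. The same inequality holds for every pair of parameters, so setting $h=0$ also proves exact identification.

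For a regular architecture and $R\ge2rd$, Lemma A.4 instead gives

$$\frac1nD_{\rm KL}(\bar q_f\|\bar p_{\hat\theta})\le Cd^{-1/3}+(nd/\kappa)^{Cd}h.$$

Choose $d=\lceil C'\epsilon^{-3}\rceil$ so that the first term is at most $\epsilon/2$. The stated $D_0$ makes the second term at most $\epsilon/2$. The bound on the means follows from Lemma A.3. ∎

### A.6 Proof of Theorem 4.1

**Part 1.** Each class contains at most $N$ pixels, so $\|S_{v_i}\|_2^2\le N$. This gives the norm bound. Let $M$ be $R$-banded and $|x-y|\le R$. The entry of $S_{v_1}MS_{v_2}^\top$ indexed by the classes of $x$ and $y$ is

$$\sum_{a,b}M_{x+av_1,\,y+bv_2}.$$

A pair of indices in this sum lies in the band only if $|av_1-bv_2|\le2R$, which forces $a=b=0$. The entry therefore equals $M_{xy}$, and distinct pairs in the band give distinct entries. Hence $\|S_{v_1}MS_{v_2}^\top\|_F\ge\|M\|_F$, and normalization gives the claim.

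**Part 2.** Injectivity of $M\mapsto HMH^\top$ on banded symmetric matrices is the nonvanishing of some minor. By part 1, one such polynomial is nonzero at $H_{2R+1}$ padded with zero rows. It is therefore nonzero almost everywhere.

**Part 3.** Let $\mathcal F$ be the unitary Fourier matrix and $\Omega$ the retained frequencies. For $|u|\le R$, put $M_u(x)=M_{x+u,x}$, with value zero if $x+u\notin\Lambda$. Then

$$(\mathcal FM\mathcal F^*)_{\omega,\,\omega-\delta}=\frac1{\sqrt n}\sum_{|u|\le R}e^{-2\pi i\,\omega\cdot u/N}\,(\mathcal FM_u)(\delta).$$

Let $a_\omega=(e^{2\pi i\,\omega\cdot u/N})_{|u|\le R}$ and $Q_\delta=\sum_{\omega\in\Omega\cap(\Omega+\delta)}a_\omega a_\omega^*$. Summing squares and using Parseval's identity gives

$$\|\mathcal F_\Omega M\mathcal F_\Omega^*\|_F^2\ge\frac1n\min_\delta\lambda_{\min}(Q_\delta)\,\|M\|_F^2. \tag{8}$$

Couple $\Omega$ so that it contains two independent sets $\Omega_1,\Omega_2$, each retaining frequencies independently with probability $\beta/2$. For fixed $\delta$, the set $\Omega_1\cap(\Omega_2+\delta)$ retains them independently with probability $\beta^2/4$. Also $\sum_\omega a_\omega a_\omega^*=nI$ and $\|a_\omega\|^2=b:=(2R+1)^2$.

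The matrix Chernoff inequality (Tropp, 2012) applies to a sum of independent positive semidefinite $b\times b$ matrices, each of norm at most $b$. If the sum has mean $\mu I$, its least eigenvalue is below $\mu/2$ with probability at most $be^{-\mu/(8b)}$. Thus

$$\Pr\big[\lambda_{\min}(Q_\delta)<\beta^2n/8\big]\le be^{-\beta^2n/(32b)}\le n^{-2}.$$

Take a union bound over the $n$ values of $\delta$. For the real operator $H$, we have $\mathcal F_\Omega=[I,\ iI]H$, so $\|\mathcal F_\Omega M\mathcal F_\Omega^*\|_F\le2\|HMH^\top\|_F$. Eq. (8) now gives $\kappa_R(H)\ge\beta/(2\sqrt8)\ge\beta/6$.

**Part 4.** For full lines, $Q_\delta$ is the tensor product of its one-dimensional counterpart with $NI$. Apply the Chernoff argument with $N$ frequencies and $b=2R+1$. With probability at least $1-1/N$, every $Q_\delta$ has least eigenvalue at least $\beta^2N^2/8$. Eq. (8) gives the same bound. ∎
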